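# The growth of the penalty parameter and the infeasible limits of Proximal Augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract** Augmented Lagrangian methods may converge to infeasible local minimizers of the constraint violation even when feasible points exist. We show that the growth rate of the penalty parameter decides which of these points are attractors. We consider unsafeguarded multipliers, bounded regularization parameters, and unconstrained subproblems solved to second-order stationarity. Write the Hessian of the squared violation as $H+G$, where $G$ is its Gauss–Newton part. For equality constraints and a penalty factor $\eta$, a nondegenerate infeasible stationary point attracts an open set of late-iteration states if $H+\frac{\eta-1}{\eta+1}G$ is positive definite. If this matrix has a negative eigenvalue, the exact proximal method of multipliers converges to the point only from a null set. Safeguards replace the coefficient by $1$, and subexponential growth replaces it by $0$. In the latter case, with quadratic equality and inequality constraints, every convergent run ends at a *global* minimizer of the violation. If these constraints are also feasible and satisfy a rigidity condition, every bounded run has a feasible limit point. The growth condition used for this result is necessary.

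**Keywords** Nonlinear programming · Augmented Lagrangian method · Infeasibility · Regularization · Greediness

## 1 Introduction

The global convergence theory of Augmented Lagrangian methods ends in an alternative: a limit point is either feasible or stationary for the sum of squares of the violations [2, 8]. In the second case the user cannot tell whether the problem is infeasible or the method has been trapped.

Castelani, Martinez, Martínez and Svaiter [12] described a common way into such traps. The objective function drags the first iterates far from the feasible set, a behavior they named *greediness*. They asked for procedures that avoid non-global minimizers of the infeasibility when feasible points exist, and they proposed a proximal term centered at the most feasible iterate. Their convergence theorem, however, contains the same alternative as that of the unregularized method.

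Stronger conclusions are known when the subproblems are solved globally [8], when the problem is convex [4, 13, 15], or when a feasible point is supplied [1]. The behavior of the safeguarded method on infeasible problems is studied in [9]. An example in which safeguards improve convergence is given in [17], and recent work relaxes or removes them [6, 7]. To our knowledge, none of these results distinguishes among the infeasible local minimizers of a nonconvex problem when the subproblems are only solved locally.

In this paper we make that distinction. Let $\rho_k$ be the penalty parameter and put

$$\theta_k=\frac{\rho_k}{\rho_1+\dots+\rho_k}.$$

Near an infeasible limit, unsafeguarded multipliers grow like the denominator, whereas the Gauss–Newton term of the subproblem grows like the numerator. So the method does not see the Hessian $H+G$ of the infeasibility, but a matrix in which $G$ is discounted. For $C^2$ problems without lower-level constraints, with second-order subproblem solutions and bounded regularization parameters, we prove the following.

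- Every limit of a convergent run satisfies $H+\theta G\succeq0$, where $\theta=\liminf\theta_k$. If $\theta=0$ and the constraints are quadratic, the limit minimizes the infeasibility globally.
- For equality constraints and $\theta_k\to\theta<1$, the dynamical threshold is $\theta/(2-\theta)$. It equals $(\eta-1)/(\eta+1)$ when the penalty parameter is multiplied by $\eta$. A stationary point attracts if $H+\frac{\theta}{2-\theta}G\succ0$. If this matrix has a negative eigenvalue and $H+G$ is nonsingular, almost no run of the exact proximal method of multipliers converges to it. With safeguards, all nondegenerate local minimizers attract.
- Suppose that the constraints are quadratic and feasible, and cannot be satisfied on average by a mixture that contains infeasible points. Then every bounded run has a feasible limit point, on every problem of this class, if and only if $\liminf\theta_k=0$. The class contains uniquely localizable sensor networks. For a subclass we also prove boundedness.

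Thus some infeasible limits are caused by the safeguards and by the geometric increase of the penalty parameter. We do not prove that runs converge on general problems.

Several ideas have precedents. Growing multipliers have long been used heuristically to leave local minimizers [21]. The divergence of multipliers along the residual is known in the convex case [4, 13, 15]. Our threshold is an infeasible counterpart of the factor 2 in the local analysis of the method of multipliers [5, Chap. 2]. The null-set argument follows the stable-manifold approach of [16, 18]. The two proofs in Sect. 4 are related to Blackwell's approachability theorem [10] and to the perceptron argument [19].

The algorithm is stated in Sect. 2. Infeasible limits are classified in Sect. 3, and convergence to feasible points is studied in Sect. 4. Sect. 5 contains examples and Sect. 6 final remarks.

**Notation** $\|\cdot\|$ is the Euclidean norm. The columns of $\nabla c(x)$ are the gradients of the components of $c$. "Null" refers to Lebesgue measure. A quadratic function is any polynomial of degree at most two.

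## 2 Algorithm

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. Write $c=(h,g)$, let $\Pi$ be the projection onto $K=\mathbb R^m\times\mathbb R^p_+$, and put $c_+=\Pi\circ c$. The infeasibility is $\Phi=\frac12\|c_+\|^2$, and $\nabla\Phi=\nabla c\,c_+$. Define $I(x)=\{1,\dots,m\}\cup\{i>m: c_i(x)\ge0\}$ and

$$H(x)=\sum_i c_+(x)_i\nabla^2c_i(x),\qquad G(x)=\sum_{i\in I(x)}\nabla c_i(x)\nabla c_i(x)^T .$$

Then $\nabla^2\Phi=H+G$ wherever no component of $g$ vanishes.

At iteration $k$ one approximately minimizes the regularized Augmented Lagrangian

$$f(x)+\frac1{2\rho_k}\|\Pi(y^k+\rho_kc(x))\|^2+\frac{\gamma_k}2\|x-\bar x^{k-1}\|^2.\tag{2}$$

**Algorithm 2.1** Let $x^0=\bar x^0\in\mathbb R^n$, $y^1\in K$, $\rho_1>0$ and $\gamma_1\ge0$. Let $\varepsilon_k\ge0$ tend to zero.

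**Step 1.** *Initialization.* Set $k\leftarrow1$.

**Step 2.** *Subproblem and multipliers.* Find $x^k$ such that, with

$$y^{k+1}=\Pi(y^k+\rho_kc(x^k))\tag{3}$$

and $I_k=\{1,\dots,m\}\cup\{i>m: y_i^k/\rho_k+c_i(x^k)\ge-\varepsilon_k\}$, one has

$$\|\nabla f(x^k)+\nabla c(x^k)y^{k+1}+\gamma_k(x^k-\bar x^{k-1})\|\le\varepsilon_k,\tag{4}$$

$$\nabla^2f(x^k)+\sum_iy_i^{k+1}\nabla^2c_i(x^k)+\rho_k\sum_{i\in I_k}\nabla c_i(x^k)\nabla c_i(x^k)^T+\gamma_kI\succeq-\varepsilon_kI.\tag{5}$$

**Step 3.** *Penalty parameter.* Choose $\rho_{k+1}\ge\rho_k$.

**Step 4.** *Regularization.* Choose $\bar x^k\in\{x^0,\dots,x^k\}$ and $\gamma_{k+1}\ge0$. Set $k\leftarrow k+1$ and go to Step 2.

A *run* is any infinite sequence generated in this way. We use the notation

$$T_k=\sum_{j=1}^k\rho_j,\qquad\theta_k=\frac{\rho_k}{T_k},\qquad u^k=\frac{y^{k+1}}{T_k},\qquad V^k=\frac{y^{k+1}-y^k}{\rho_k},\qquad R_k=\|V^k\|_\infty .$$

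Note that $T_k\to\infty$. The number $R_k$ is the usual measure of feasibility and complementarity.

**Remarks**

1. Conditions (4) and (5) are of the type used in [3]. Every local minimizer of (2) satisfies them with $\varepsilon_k=0$. Indeed, replacing $\max\{0,t\}^2$ by $t^2$ for $i\in I_k$, and by $0$ otherwise, gives a local $C^2$ majorant of (2) that touches it at $x^k$.

2. The choice $\bar x^k=x^k$ gives Rockafellar's proximal method of multipliers [20]. The *most feasible rule* takes for $\bar x^k$ a minimizer of $\|c_+\|_\infty$ among $x^0,\dots,x^k$. For equality constraints this is the rule of [12]. Unlike [12], we do not force the multipliers into a fixed box.

3. Usually $\rho_k$ is kept when $R_k\le\tau R_{k-1}$, for a fixed $\tau\in[0,1)$, and is increased otherwise. The *multiplicative rule* increases it to $\eta\rho_k$, with $\eta>1$. The *additive rule* increases it to $\rho_k+\rho_1$. Under the additive rule, if $\rho_k=j\rho_1$ then $T_k\ge\rho_1\max\{k,j(j+1)/2\}$. Hence $\theta_k\le\sqrt{2/k}$.

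## 3 Infeasible limits

Lemma 3.1 says that the scaled multipliers converge to the residual. This is the property that safeguards destroy.

**Lemma 3.1** *Assume that $x^k\to x^*$. Then $u^k\to c_+(x^*)$, $R_k\to\|c_+(x^*)\|_\infty$, and $I_k\subset I(x^*)$ for large $k$.*

*Assume also that $\gamma_k/T_k\to\kappa<\infty$, and that either $\kappa=0$ or $\bar x^k=x^k$ for all $k$. Then, with $\theta=\liminf\theta_k$,*

$$\nabla\Phi(x^*)=0,\qquad H(x^*)+\theta G(x^*)+\kappa I\succeq0.\tag{6}$$

*Proof* If $i\le m$ or $c_i(x^*)>0$, then $y_i^{k+1}=y_i^k+\rho_kc_i(x^k)$ for large $k$. So $u_i^k$ and $V_i^k$ tend to $c_i(x^*)$. For the other indices,

$$0\le y_i^{k+1}\le y_i^1+\sum_{j\le k}\rho_j\max\{0,c_i(x^j)\}=o(T_k).$$

If $c_i(x^*)=0$, then $|V_i^k|\le|c_i(x^k)|\to0$. If $i>m$ and $c_i(x^*)<0$, then $y_i^k=0$ for large $k$, because $T_k\to\infty$. Hence $V^k_i=0$ and $i\notin I_k$ for large $k$.

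To obtain (6), divide (4) and (5) by $T_k$ and take limits along a subsequence on which $\theta_k\to\theta$. □

In particular, along a run with an infeasible limit the test $R_k\le\tau R_{k-1}$ fails for all large $k$. The multiplicative rule then gives $\theta_k\to1-1/\eta$.

**Theorem 3.1** *Assume that $x^k\to x^*$ and $\gamma_k/T_k\to0$, and let $\theta=\liminf\theta_k$. Then $\nabla\Phi(x^*)=0$ and $H(x^*)+\theta G(x^*)\succeq0$. If the constraints are quadratic, the following also hold.*

1. *If $\theta=0$, then $x^*$ is a global minimizer of $\Phi$. In particular, it is feasible whenever (1) has a feasible point.*
2. *If (1) has a feasible point and $\mathcal B$ is a bounded set, there is $\theta_{\mathcal B}>0$, depending only on $c$ and $\mathcal B$, such that $x^*\in\mathcal B$ and $\theta<\theta_{\mathcal B}$ imply that $x^*$ is feasible.*

*Proof* The first statement is (6) with $\kappa=0$. Let $c$ be quadratic and put $u=c_+(x^*)$. For any $x$ and $d=x-x^*$, Taylor's formula is exact, so

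$$\|u\|\,\|c_+(x)\|\ge\langle u,c(x)\rangle=\|u\|^2+\tfrac12d^TH(x^*)d\ge\|u\|^2-\tfrac\theta2d^TG(x^*)d.\tag{7}$$

This proves item 1.

Taking a fixed feasible $x$ in (7), we get $\Phi(x^*)\le C\theta$ for $x^*\in\mathcal B$, where $C$ depends only on $c$ and $\mathcal B$. The stationary points of $\Phi$ form a semialgebraic set. Such a set has finitely many components, each connected by piecewise smooth arcs [11], and $\Phi$ is constant on each of them. Hence $0$ is isolated among the stationary values, and item 2 follows. □

Any polynomial constraints become quadratic after adding variables for products. The theorem applies to such reformulations, with an arbitrary objective function.

Theorem 3.1 uses only the optimality conditions of the subproblems. The multiplier iteration imposes a further stability condition, which we now determine.

In Lemma 3.2 and Theorem 3.2 we make the following assumption.

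**Assumption A** There are no inequalities ($p=0$), $\varepsilon_k=0$, and $\bar x^k=x^k$. The sequences $\{\rho_k\}$ and $\{\gamma_k\}$ are given in advance, with $\gamma_k>0$, $\theta_k\to\theta<1$ and $\kappa_k:=\gamma_k/T_k\to\kappa<\infty$.

Put $z^k=(x^k,u^k)$. By (3) and (4), for $k\ge2$,

$$E_k(z^k)=F_kz^{k-1},\tag{8}$$

where

$$E_k(x,u)=\begin{pmatrix}\nabla f(x)/T_k+\nabla h(x)u+\kappa_kx\\u-\theta_kh(x)\end{pmatrix},\qquad F_k=\begin{pmatrix}\kappa_kI&0\\0&(1-\theta_k)I\end{pmatrix}.$$

At a point $z^*=(x^*,h(x^*))$, the derivatives of the two sides tend to

$$E=\begin{pmatrix}H(x^*)+\kappa I&\nabla h(x^*)\\-\theta\nabla h(x^*)^T&I\end{pmatrix},\qquad F=\begin{pmatrix}\kappa I&0\\0&qI\end{pmatrix},\qquad q=1-\theta .$$

We call $z^*$ *unstable* if the polynomial $t\mapsto\det(E-tF)$ is not identically zero and has a root with $|t|<1$.

Relation (8) need not determine $z^k$ from $z^{k-1}$, since a subproblem may have many solutions. The next lemma does not require it to.

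**Lemma 3.2** *Under Assumption A, let $z^*$ be unstable. There are an open ball $U$ centered at $z^*$ and an index $k_0$ with the following property. For each $k_1\ge k_0$, the initial terms of the solutions $\{z^k\}_{k\ge k_1}$ of (8) that remain in $U$ form a null set.*

*Proof* Choose a real $t_0$ such that $E-t_0F$ is invertible, and let $A=(E-t_0F)^{-1}F$. Then $(E-t_0F)^{-1}E=I+t_0A$. The roots of $\det(E-tF)$ are the numbers $t_0+1/\alpha$, where $\alpha$ is a nonzero eigenvalue of $A$.

Split $\mathbb R^{n+m}=\mathcal U\oplus\mathcal S$ into spectral subspaces of $A$, where $\mathcal U\ne\{0\}$ corresponds to the roots with $|t|<1$. On $\mathcal U$, the operator $N=A^{-1}(I+t_0A)$ has spectral radius less than $1$. On $\mathcal S$, the operator $B=(I+t_0A)^{-1}A$ is well defined and has spectral radius at most $1$.

Choose norms $|\cdot|$ on these subspaces such that $|N|\le\nu<1$ and $|B|\le\beta$, with $\nu\beta<1$. For $\delta=a+b\in\mathcal U\oplus\mathcal S$, put $|\delta|=\max\{|a|,|b|\}$. Fix $\omega>0$ so small that

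$$\Lambda:=\frac{1-\omega}{\nu+\omega}>1,\qquad\frac{\beta+\omega}\Lambda+\omega<1 .$$

If $U$ is small and $k_0$ is large, then $E_k'$ is uniformly close to $E$ on $U$, and $F_k$ is close to $F$. So the difference $\delta_k=a_k+b_k$ of two solutions that remain in $U$ satisfies

$$|a_{k-1}|\le\nu|a_k|+\omega(|\delta_k|+|\delta_{k-1}|),\qquad|b_k|\le\beta|b_{k-1}|+\omega(|\delta_k|+|\delta_{k-1}|).$$

Suppose that $\delta_{k-1}\ne0$ and $|a_{k-1}|\ge|b_{k-1}|$. The first inequality gives $|\delta_k|\ge\Lambda|\delta_{k-1}|$. The second then gives $|b_k|<|\delta_k|$, so that $|a_k|>|b_k|$. By induction $|\delta_k|\to\infty$, which is impossible in $U$.

Therefore the difference of any two distinct initial terms satisfies $|a|<|b|$. The initial terms thus lie on the graph of a Lipschitz map from a subset of $\mathcal S$ into $\mathcal U$, and such a graph is null. □

**Theorem 3.2** *Under Assumption A, there is a null set $\mathcal N\subset\mathbb R^n\times\mathbb R^m$ such that, for $(x^0,y^1)\notin\mathcal N$, the limit $x^*$ of every convergent run satisfies $\nabla\Phi(x^*)=0$ and the following conditions.*

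1. *If $\theta=0$, then $H(x^*)\succeq0$, whatever the value of $\kappa$.*
2. *If $\theta>0$, $\kappa=0$ and $\nabla^2\Phi(x^*)$ is nonsingular, then*

$$H(x^*)+\frac\theta{2-\theta}\,G(x^*)\succeq0 .$$

*Proof* Although an iteration may be multivalued, its inverse is explicit:

$$x^{k-1}=x^k+\frac{\nabla f(x^k)+\nabla h(x^k)y^{k+1}}{\gamma_k},\qquad y^k=y^{k+1}-\rho_kh(x^k).$$

This is a $C^1$ map of $\mathbb R^{n+m}$ into itself, so it takes null sets to null sets.

Cover the unstable points by countably many of the balls given by Lemma 3.2. For each of these balls and each admissible $k_1$, carry the corresponding null set back to the initial data, by rescaling $u^{k_1}$ and applying $k_1$ inverse maps. Let $\mathcal N$ be the union of the resulting null sets.

By Lemma 3.1, $x^k\to x^*$ implies $z^k\to z^*=(x^*,h(x^*))$. If $z^*$ is unstable, the run eventually remains in one of the chosen balls, so $(x^0,y^1)\in\mathcal N$. It is therefore enough to show that $z^*$ is unstable when item 1 or item 2 fails.

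Write $H,G$ for $H(x^*),G(x^*)$. Taking a Schur complement, we obtain, for $qt\ne1$,

$$\det(E-tF)=(1-qt)^m\det\Big(H+\kappa(1-t)I+\frac\theta{1-qt}G\Big).\tag{9}$$

Suppose that $\theta=0$ and that $H$ has an eigenvalue $\lambda<0$. By (6), $\kappa\ge-\lambda>0$. Hence $F$ is invertible and the polynomial is not zero. By (9), $t=1+\lambda/\kappa\in[0,1)$ is a root.

Suppose now that the hypotheses of item 2 hold and its conclusion fails. At $t=1$, (9) equals $\theta^m\det(H+G)\ne0$. The smallest eigenvalue of $H+\frac\theta{1-qt}G$ is nonnegative at $t=0$, by (6), and negative at $t=-1$. So it vanishes at some $t\in(-1,0]$. □

Under the multiplicative or the additive rule, a run with an infeasible limit passes the test only finitely many times. Hence only countably many penalty sequences arise, and Theorem 3.2 applies to these adaptive rules when $\{\gamma_k\}$ is a given bounded positive sequence. For the multiplicative rule,

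$$\frac\theta{2-\theta}=\frac{\eta-1}{\eta+1}.$$

Item 1 allows $\gamma_k=\kappa T_k$ with $\kappa$ large. The late subproblems are then strongly convex near the iterates, and (5) holds automatically. For quadratic constraints, (7) shows that the limit is still a global minimizer of $\Phi$, for almost all initial data.

The next theorem shows that the coefficient $\theta/(2-\theta)$ is exact.

**Theorem 3.3** *Let $p=0$. Let $\{\rho_k\}$ and $\{\gamma_k\}$ be given, with $\theta_k\to\theta\in[0,1]$ and $\gamma_k/T_k\to0$, and restrict the reference points to a fixed bounded set. Assume that*

$$\nabla\Phi(x^*)=0,\qquad H(x^*)+\frac\theta{2-\theta}\,G(x^*)\succ0 .$$

*For every sufficiently small closed ball $\mathcal B$ centered at $x^*$, there are $\delta>0$ and $k_0$ with the following property. Suppose that $k_1\ge k_0$, that $\|u^{k_1}-h(x^*)\|<\delta$, and that $x^k$ minimizes (2) on $\mathcal B$ for all $k>k_1$. Then these $x^k$ are strict local minimizers of (2) in $\mathbb R^n$, and $x^k\to x^*$.*

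*Proof* Put $u^*=h(x^*)$, $q=1-\theta$ and $\sigma=\theta/(2-\theta)\le\theta$. Then $M:=H(x^*)+\theta G(x^*)\succ0$. Define

$$\psi(x,u,\vartheta)=(1-\vartheta)\langle u,h(x)\rangle+\frac\vartheta2\|h(x)\|^2 .$$

For every $\vartheta$ we have $\nabla_x\psi(x^*,u^*,\vartheta)=0$, and $\nabla_x^2\psi(x^*,u^*,\theta)=M$. So, for $\mathcal B$ small and $(u,\vartheta)$ near $(u^*,\theta)$, the function $\psi(\cdot,u,\vartheta)$ is uniformly strongly convex on $\mathcal B$. Its minimizer $X(u,\vartheta)$ lies in the concentric ball of half the radius. By the implicit function theorem, $X$ is $C^1$ and

$$X(u^*,\vartheta)=x^*,\qquad D_uX(u^*,\theta)=-qM^{-1}\nabla h(x^*).$$

Up to a constant, (2) divided by $T_k$ equals $\psi(x,u^{k-1},\theta_k)$ plus a term whose first two derivatives on $\mathcal B$ are $O(\omega_k)$, where $\omega_k=(1+\gamma_k)/T_k\to0$. Hence, if $k$ is large and $u^{k-1}$ is near $u^*$, the point $x^k$ is a strict interior minimizer and $x^k=X(u^{k-1},\theta_k)+O(\omega_k)$.

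Let $P=\nabla h(x^*)^TM^{-1}\nabla h(x^*)\succeq0$ and $v_k=u^k-u^*$. Since $u^k=(1-\theta_k)u^{k-1}+\theta_kh(x^k)$, we get

$$v_k=\big[(1-\theta_k)I-\theta_kqP\big]v_{k-1}+\theta_kr_k,\qquad\|r_k\|\le\epsilon\|v_{k-1}\|+C\omega_k .$$

Here $\epsilon>0$ is as small as we wish if $\|v_{k-1}\|$ is small and $k$ is large.

The hypothesis says that $M\succ(\theta-\sigma)G(x^*)$, which is equivalent to $(\theta-\sigma)P\prec I$. Since $\theta-\sigma=\theta q/(1+q)$, this means that $qI-\theta qP\succ-I$. Thus, for large $k$, the eigenvalues of the symmetric matrix in brackets are at most $1-\theta_k$ and stay away from $-1$. Its norm is therefore at most $1-2\epsilon_0\theta_k$, for some $\epsilon_0\in(0,\frac12]$.

Choose $\delta$ and $k_0$ so that $\epsilon\le\epsilon_0$ and $C\omega_k\le\epsilon_0\delta$ for $k>k_0$. Then $\|v_{k-1}\|<\delta$ implies

$$\|v_k\|\le(1-\epsilon_0\theta_k)\|v_{k-1}\|+C\theta_k\omega_k<\delta .$$

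Moreover $\sum\theta_k=\infty$, because $\prod_{j=2}^k(1-\theta_j)=T_1/T_k\to0$. It follows that $v_k\to0$, and hence $x^k\to x^*$. □

The tail of a geometric sequence is a geometric sequence with a larger first term. So, for bounded $\gamma_k$ and large $\rho_1$, Theorem 3.3 gives an open set of initial data attracted by $x^*$, in contrast with the null set of Theorem 3.2.

For comparison, suppose that $y^k$ is replaced in (2) by a vector from a fixed box, as in [2, 12], that $\rho_k\to\infty$, and that $\gamma_k$ and $\bar x^k$ are bounded. If $p=0$, then (2) divided by $\rho_k$ converges to $\Phi$ in $C^2$ on compact sets. Every stationary point with $H+G\succ0$ is then a limit of strict local minimizers of the subproblems, however slowly $\rho_k$ grows.

## 4 Convergence to feasible points

We now drop the assumption that the run converges, and we allow inequalities again. Two notions are needed.

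We say that $x$ is a *Farkas point* if there is $u\in K$ such that

$$\langle u,c(x)\rangle>0,\qquad\nabla c(x)u=0,\qquad\sum_iu_i\nabla^2c_i(x)\succeq0 .$$

Feasible quadratic constraints have no Farkas points. Indeed, $\langle u,c\rangle$ would be convex with a positive minimum, although it is nonpositive at feasible points.

We say that the constraints are *rigid* if $\Pi\big(\sum_jt_jc(x_j)\big)=0$, for a finite convex combination with all $t_j>0$, implies that every $x_j$ is feasible.

**Theorem 4.1** *Consider a bounded run with $\gamma_k=O(\rho_k)$, none of whose limit points is a Farkas point. Let $\mathcal K$ be an infinite set of indices such that $\lim_{k\in\mathcal K}\theta_k=0$. Then*

$$\lim_{k\in\mathcal K}\ \Pi\Big(\frac1{T_k}\sum_{j\le k}\rho_jc(x^j)\Big)=0.\tag{10}$$

*If the constraints are rigid, then also*

$$\lim_{k\in\mathcal K}\ \frac1{T_k}\sum_{j\le k}\rho_jR_j=0.\tag{11}$$

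*In this case $\liminf R_k=0$, and the run has a feasible limit point.*

*Proof* Fix $b>0$. We claim that there is $M>0$ such that

$$\|y^{k+1}\|\ge M\rho_k\quad\Rightarrow\quad\langle y^{k+1},c(x^k)\rangle\le b\|y^{k+1}\| .$$

Otherwise, along some subsequence, the second inequality fails and $\|y^{k+1}\|/\rho_k\to\infty$. We may assume that $x^k\to x$ and $y^{k+1}/\|y^{k+1}\|\to u$ along it. Dividing (4) and (5) by $\|y^{k+1}\|$ and taking limits shows that $x$ is a Farkas point. This proves the claim.

Since $K$ is a closed convex cone, (3) gives $\|y^{k+1}\|^2=\langle y^{k+1},y^k+\rho_kc(x^k)\rangle$. Together with the claim, this yields

$$\|y^{k+1}\|\le\max\{M\rho_k,\ \|y^k\|+b\rho_k\}.$$

As $\rho_k$ is nondecreasing, induction gives $\|y^{k+1}\|\le\|y^1\|+M\rho_k+bT_k$. Since $b$ is arbitrary, $\lim_{k\in\mathcal K}u^k=0$. Therefore

$$\lim_{k\in\mathcal K}\frac1{T_k}\sum_{j\le k}\rho_jV^j=\lim_{k\in\mathcal K}\frac{y^{k+1}-y^1}{T_k}=0.\tag{12}$$

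We have $c_i(x^j)=V_i^j$ for $i\le m$, and $c_i(x^j)\le V_i^j$ for $i>m$. So (12) implies (10).

Assume now that the constraints are rigid. Let $\mathcal C$ be a compact set containing the run. The weighted averages of $(c(x^j),\|c_+(x^j)\|)$ belong to the convex hull of the image of $\mathcal C$ under $(c,\|c_+\|)$, which is compact. Each of their limit points along $\mathcal K$ is thus a finite convex combination of points of this image. By (10) and rigidity, its last coordinate is zero. Hence the weighted averages of $\|c_+(x^j)\|$ tend to zero along $\mathcal K$.

Finally, $|V_i^j|=|c_i(x^j)|$ for $i\le m$, and $|V_i^j|=2\max\{0,c_i(x^j)\}-V_i^j$ for $i>m$. Together with (12), this gives (11). The last statement follows from $T_k\to\infty$ and $\|c_+(x^k)\|_\infty\le R_k$. □

Suppose that the rule $\gamma_{k+1}\le\min\{\gamma_k,\beta R_k\}$ of [12] is used. In the rigid case it forces $\gamma_k\to0$. By (4), the usual approximate KKT stopping test is then satisfied after finitely many iterations, for every positive tolerance.

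The growth condition in Theorem 4.1 cannot be weakened.

**Corollary 4.1** *For a nondecreasing positive sequence $\{\rho_k\}$, the following statements are equivalent.*

1. $\liminf\rho_k/(\rho_1+\dots+\rho_k)=0$.
2. *On every problem with feasible, rigid, quadratic constraints, every bounded run with these penalty parameters and $\gamma_k=O(\rho_k)$ has a feasible limit point.*

*Proof* The first statement implies the second by Theorem 4.1. If the first fails, then $\inf\theta_k>0$, and Problem 1 of Sect. 5 provides a constant infeasible run. □

Boundedness of the run is also assumed in the convergence theorem of [12]. In the following situation it can be proved.

**Theorem 4.2** *Let $p=0$, let $h$ be quadratic, and let $h(\hat x)=0$. Assume that some $v\in\mathbb R^m$ satisfies $\langle v,h(x)\rangle\ge\|x-\hat x\|^2$ for all $x$. Assume also that $\nabla^2f$ and $\{\gamma_k\}$ are bounded, that the most feasible rule is used, and that*

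$$\sum_k\rho_k^{-2}<\infty,\qquad\liminf\theta_k=0$$

*(for example, $\rho_k=k\rho_1$). Then the subproblems have solutions, every run is bounded, and $\bar x^k\to\hat x$.*

*Proof* We may assume that $\hat x=0$. Then

$$\|x\|^2\le\|v\|\,\|h(x)\|.\tag{13}$$

So the functions (2) are coercive and the reference points are bounded. Write $h=\ell+Q$, with $\ell$ linear and $Q$ homogeneous quadratic. Then $h'(x)x=2h(x)-\ell(x)=h(x)+Q(x)$.

Fix $k$ and abbreviate $x=x^k$, $h=h(x^k)$, $s=s_k:=y^k/\rho_k$ and $w=s+h=y^{k+1}/\rho_k$. Below, $C$ denotes constants independent of $k$ and of a parameter $t\ge1$, which will be taken large. Testing (4) and (5) with the vector $x$ gives

$$|\langle w,h'(x)x\rangle|\le C\frac{\|x\|+\|x\|^2}{\rho_k},\qquad-2\langle w,Q(x)\rangle\le\|h'(x)x\|^2+C\|x\|^2 .$$

Using the two expressions for $h'(x)x$, we obtain

$$2\langle w,h\rangle\le C(1+\|s\|+\|h\|+\|x\|)\|x\|,\tag{14}$$

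$$2\langle w,h\rangle\le C(1+\|x\|^2)\|x\|^2+C\|x\|/\rho_k.\tag{15}$$

Furthermore,

$$D:=\|w-tv\|^2-\|s-tv\|^2\le2\langle w,h\rangle-\|h\|^2-2t\|x\|^2 .$$

Suppose that $\|s\|\le3t\|v\|$. We consider two cases.

1. $\|x\|\ge t^{2/5}$. By (13) and (14), $2\langle w,h\rangle\le C\|h\|^{7/4}$ and $\|h\|\ge t^{4/5}/\|v\|$. So $D\le0$ for large $t$.
2. $\|x\|<t^{2/5}$. By (15), for large $t$, $D\le-t\|x\|^2+C\|x\|/\rho_k\le C\rho_k^{-2}$.

The point $s_{k+1}=(\rho_k/\rho_{k+1})w$ lies on the segment $[0,w]$. Hence

$$\|s_{k+1}-tv\|^2\le\max\{t^2\|v\|^2,\ \|s_k-tv\|^2+C\rho_k^{-2}\}.$$

Take $t$ so large that also $(t\|v\|+\|s_1\|)^2+C\sum_j\rho_j^{-2}\le4t^2\|v\|^2$. By induction, $\|s_k-tv\|\le2t\|v\|$ for all $k$, which maintains the supposition $\|s_k\|\le3t\|v\|$.

So $s$ and $w$ are bounded uniformly in $k$, and so is $h=w-s$. By (13), the run is bounded.

The inequality satisfied by $v$ implies rigidity. By Theorem 4.1, $h(\bar x^k)\to0$. Then (13) gives $\bar x^k\to\hat x$. □

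## 5 Examples

**Problem 1** Let $n=1$, $a\in(\frac12,1)$ and $M=\sqrt{2a(1-a)}$. The constraints are

$$h_1(x)\equiv x^2-1=0,\qquad h_2(x)\equiv M(x-1)=0 .$$

The only feasible point is $x=1$. The constraints are rigid, because $h_1-(2/M)h_2=(x-1)^2$. The point $x^*=-a$ is stationary for $\Phi$, and

$$H(x^*)+\sigma G(x^*)=2(1+a)\,\big(\sigma a-(1-a)\big).$$

This is positive exactly when $\sigma>(1-a)/a$. In particular, $x^*$ is a nondegenerate local minimizer of $\Phi$.

Take $f=0$, $x^0=x^*$ and $y^1=0$. The constant sequence $x^k=x^*$ gives $y^{k+1}=T_kh(x^*)$ and satisfies (4). The second derivative of (2) at $x^*$ is $T_k(H+\theta_kG)+\gamma_k$. If $\inf\theta_k>0$, we may choose $a$ so that $(1-a)/a<\inf\theta_k$. Then every $x^k$ is a strict local minimizer of its subproblem. This completes the proof of Corollary 4.1.

*Results* Let $a=3/5$, so that the critical value of $\sigma$ is $2/3$. Let $\{\gamma_k\}$ be bounded, and let $\rho_k=\rho_1\eta^{k-1}$ in the first four items.

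- With safeguarded multipliers, $x^*$ is a limit of strict local minimizers of the subproblems for every $\eta>1$.
- Without safeguards and with $\eta=10$, we have $\frac{\eta-1}{\eta+1}=\frac9{11}>\frac23$. By Theorem 3.3, $x^*$ attracts an open set of initial data when $\rho_1$ is large.
- With $\eta=4$, the constant run exists, since $\theta_k>\frac34$. But $\frac{\eta-1}{\eta+1}=\frac35<\frac23$. Under Assumption A, only a null set of initial data leads to $x^*$.
- With $\eta=2$, we have $\theta=\frac12<\frac23$. By Theorem 3.1, no run converges to $x^*$.
- With $\rho_k=k\rho_1$ and the most feasible rule, Theorem 4.2 gives $\bar x^k\to1$ from every start, for every objective function with bounded second derivative.

**Problem 2** Given anchors $a_l\in\mathbb R^d$, find sensor positions $x_1,\dots,x_N\in\mathbb R^d$ such that

$$\|x_i-x_j\|^2=d_{ij}^2,\qquad\|x_i-a_l\|^2=e_{il}^2$$

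for prescribed pairs of indices. Least-squares formulations of such distance problems can have non-global local minimizers; see [14] for examples without anchors.

Following So and Ye [22], call the instance *uniquely localizable* if it has a solution in $\mathbb R^d$ and no other solution in any $\mathbb R^{d'}$ with $d'\ge d$, the anchors being padded with zeros.

Such an instance is rigid. Indeed, suppose that configurations $x^{(1)},\dots,x^{(r)}$ satisfy the constraints on average, with weights $t_1,\dots,t_r>0$. Let $\tilde x_i=\sum_st_sx_i^{(s)}$. The points

$$\big(\tilde x_i,\ \sqrt{t_1}(x_i^{(1)}-\tilde x_i),\ \dots,\ \sqrt{t_r}(x_i^{(r)}-\tilde x_i)\big)\in\mathbb R^{d(r+1)}$$

realize all the prescribed distances. By uniqueness, every $x^{(s)}$ is the solution.

*Results*

- With the additive rule and bounded $\gamma_k$, every bounded run has the true configuration as a limit point, by Theorem 4.1. Only local minimizations in the original $Nd$ variables are used.
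- Suppose that the solution has an equilibrium stress whose matrix is positive definite on the sensors. This is the existence of the vector $v$ in Theorem 4.2. With the parameters of that theorem, the reference points converge to the solution from every start.

## 6 Final remarks

Without safeguards, the growth rate of the penalty parameter determines how much of the Gauss–Newton curvature is available to hold the iterates at an infeasible point. Subexponential growth removes this curvature altogether. For quadratic constraints, this excludes convergence to non-global minimizers of the infeasibility, which is what [12] asked for. On rigid feasible instances, bounded runs also find a feasible point.

Slow growth has a price. If quadratic constraints are infeasible but can be satisfied on average, (7) shows that no run with $\liminf\theta_k=0$ and $\gamma_k/T_k\to0$ converges. A safeguarded method may be preferable when the aim is to stop quickly at an infeasible stationary point. On feasible problems that are not rigid, our results do not exclude oscillation.

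The following questions remain open:

- The extension of Theorem 3.2 to inequality constraints and to degenerate stationary points.
- The effect of lower-level constraints, whose boundary may create further attractors.
- Rules that switch between slow and geometric growth, and their numerical performance.
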